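# On the consistency of supervised learning with learned imputations

Claude

*Autonomous unpublished manuscript*

## Abstract

Incomplete data are usually imputed before a predictor is trained. Josse et al. showed that any universally consistent learner remains Bayes consistent after imputation by a constant, and later work extended this to generic smooth imputation functions. These guarantees hold the imputation fixed, whereas in practice it is fitted on the training set. Here, we treat learned imputations.

We first give a necessary and sufficient condition for an imputation procedure to work with every universally consistent learner: the completed data must be contiguous to a single mixture of i.i.d. samples. Nothing is assumed about the covariates or the missingness mechanism. Imputing by the empirical mean violates this condition, and an arbitrarily small random perturbation restores it.

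We then determine the minimax excess risk of learning from imputed data. For a $\beta$-smooth Bayes predictor and a $\gamma$-smooth imputation in dimension $d$, possibly fitted on the same sample, it is of order $n^{-2\beta/(2\beta+d)}+n^{-\gamma/(\gamma+d-1)}$. With a suitable learner, mean imputation is therefore minimax optimal. Exact conditional mean imputation is polynomially worse when $\gamma<2\beta(d-1)/d$.

## 1 Introduction

Most learning algorithms expect a complete table. When entries are missing, the analyst fits an imputation model, fills in the training and test sets, and passes the result to a standard learner. Both steps are typically trained on the same sample.

The theory of this practice starts with Josse et al. (2019), who prove that imputing by a constant leads to consistent prediction when values are missing at random (MAR). Le Morvan et al. (2021) remove the MAR assumption and allow almost every smooth imputation function. Both arguments need the imputed rows to be an i.i.d. sample from one distribution. This fails as soon as the imputation is estimated, even by a column mean: the rows become dependent, and their law changes with the sample size.

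A second question concerns finite samples. Le Morvan et al. observe that conditional mean imputation makes the regression function discontinuous, and argue that this should make it hard to learn. Bertsimas et al. (2024) ask how the complexities of the two steps interact.

In this paper, we address both questions. Section 2 sets the notations and reviews earlier guarantees. Section 3 presents our main result, Theorem 1, which characterizes all imputation procedures for which the conclusion of Josse et al. holds. It covers procedures that are randomized, use the labels, or treat the training and test sets differently. In Section 4, we build a learner that tolerates learned imputations, and Theorem 2 gives the minimax rate with no logarithmic gap. This rate tells exactly when the missingness mask can be left out without slowing convergence. Proofs are in the appendices.

## 2 Definitions, setting and earlier results

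**Notation.** We write $\|\cdot\|$ for the supremum norm and $\odot$ for the entrywise product. All functions are Borel. A pattern $m\in\{0,1\}^d$ has missing coordinates $mis(m)=\{j:m_j=1\}$, observed coordinates $obs(m)$, and size $|m|=\sum_jm_j$. For $z\in\mathbb R^d$, the vector $z^m$ is obtained by replacing the entries in $mis(m)$ by $\mathtt{NA}$. A sequence of laws $Q_n$ is *contiguous* to $\Pi_n$ (Le Cam, 1960), written $Q_n\lhd\Pi_n$, if $\Pi_n(B_n)\to0$ implies $Q_n(B_n)\to0$.

### 2.1 Supervised learning on complete tables

Responses take values in $[0,1]$. A *table* $T=(z_0;(z_i,y_i)_{1\le i\le n})$ consists of a test input and $n$ training pairs. A *learner* is a sequence of maps $A_n$ from tables to $[0,1]$.

Let $\mu$ be a law on $\mathbb R^d\times[0,1]$. We write $\mu^{[n]}$ for the law of the table built from $n+1$ independent draws from $\mu$, and $r_\mu(z)=\mathbb E_\mu[Y\mid Z=z]$. To make $r_\mu(z)$ jointly measurable, we define it as the upper limit of the conditional means of $Y$ on the dyadic cubes containing $z$, with $0/0=0$.

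A learner is *universally consistent* if, for every $\mu$, $A_n(T)-r_\mu(Z_0)\to0$ in $\mu^{[n]}$-probability, or equivalently in mean square. Such learners exist (Stone, 1977).

### 2.2 Imputation procedures

Let $P$ be the law of $(\widetilde X,Y)$, where $\widetilde X\in(\mathbb R\cup\{\mathtt{NA}\})^d$ has mask $M$. The Bayes predictor is $f^\star(\tilde x)=\mathbb E[Y\mid\widetilde X=\tilde x]$, and the excess risk of $f$ is $\mathcal E(f)=\int(f-f^\star)^2\,dP$. We observe an i.i.d. sample $\mathcal D_n=(\widetilde X_i,Y_i)_{1\le i\le n}$ and an independent test input $\widetilde X_0$.

An *imputation function* $\Phi$ maps incomplete vectors to $\mathbb R^d$ and leaves observed entries unchanged. It is *lossless* if $f^\star(\widetilde X)$ is almost surely a function of $\Phi(\widetilde X)$.

An *imputation procedure* is any rule which, for each $n$, uses $\mathcal D_n$, $\widetilde X_0$ and independent randomness to complete $\widetilde X_0,\dots,\widetilde X_n$ into $Z_0,\dots,Z_n\in\mathbb R^d$. The learner receives only the table $T_n=(Z_0;(Z_i,Y_i)_{1\le i\le n})$. The expected excess risk of the pipeline is
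$$\mathcal R_n=\mathbb E\big[(A_n(T_n)-f^\star(\widetilde X_0))^2\big].$$
We call the procedure **valid** for $P$ if $\mathcal R_n\to0$ for every universally consistent learner. A fixed imputation function is thus valid exactly when it is lossless.

### 2.3 Prior art

**Consistency.** Theorem 3 of Josse et al. (2019) states that a fixed constant is valid under MAR, for a continuous positive density and continuous regression and missingness functions. Theorem 3.1 of Le Morvan et al. (2021) states that, if the covariates have a density, a topologically generic fixed $C^\infty$ imputation function is valid under any mechanism. Bertsimas et al. (2024) give an exact condition for a fixed function and a single incomplete variable. Catoire et al. (2026) discuss the prediction target of these results. We borrow from this line of work the idea that a good imputation lets the mask be read back from the completed vector.

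**Rates.** Ayme et al. (2022) treat linear models, and Sell et al. (2024) treat classification of complete test points. The closest result is that of Ma et al. (2025), who obtain minimax rates up to logarithms under compositional smoothness and any mechanism. Their learner is given the mask, and their theory requires an imputation model independent of the training sample. Section 4 dispenses with both, under ordinary Hölder smoothness.

## 3 Consistency with every universally consistent learner

In this section $P$ is arbitrary. Covariates may be discrete or singular, and the mask may depend on the missing values and on $Y$.

### 3.1 Almost every shift of an imputation function is lossless

We first remove the density and smoothness conditions for fixed imputations.

**Proposition 1.** *Let $\Phi$ be any imputation function, and let $\Phi_b(\tilde x)=\Phi(\tilde x)+b\odot m$, where $m$ is the mask of $\tilde x$. For every $P$, the function $\Phi_b$ is lossless for Lebesgue almost every $b\in\mathbb R^d$.*

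The proof is in Appendix A.1. Here "almost every" refers to Lebesgue measure on the shifts, whereas the notion used by Le Morvan et al. is topological.

### 3.2 Contiguity is necessary and sufficient

We compare two laws for a pair $(T,V)$, made of a table and the value to be predicted.

- Under $Q_n$, $T$ is the imputed table $T_n$ and $V=f^\star(\widetilde X_0)$.
- Let $\pi$ be a probability measure on the set of laws $\mu$. Under $\Pi_n^\pi$, we draw $\mu\sim\pi$, then $T\sim\mu^{[n]}$, and set $V=r_\mu(Z_0)$.

The second law describes an ordinary regression problem, chosen at random before any data are seen.

**Theorem 1.** *For every $P$ and every imputation procedure, the following are equivalent.*

*(a) Every universally consistent learner is Bayes consistent after the procedure.*

*(b) There is a probability measure $\pi$, not depending on $n$, such that $Q_n\lhd\Pi_n^\pi$.*

The proof is in Appendices A.2 and A.3. The difficult direction is necessity, since one measure $\pi$ must serve all learners and all sample sizes. The consistency results of Section 2.3 correspond to the case where $\pi$ is a point mass and $Q_n=\Pi_n^\pi$.

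### 3.3 Convergence of the imputation is not enough

One might expect a procedure that converges to a lossless function to be valid. In fact, it must reach its limit exactly.

**Corollary 1.** *Suppose that $Z_0-\Phi(\widetilde X_0)\to0$ in probability for a fixed imputation function $\Phi$. If the procedure is valid, then $\mathbb P[Z_0=\Phi(\widetilde X_0)]\to1$.*

**Example 1.** Let $X_1$ have a density on $[0,1]$ and be the only incomplete variable, with $0<\mathbb P[M_1=1]<1$. Impute it by an estimate $\hat\alpha_n$, computed without the test point, that converges in probability to a constant $\alpha$. By Corollary 1, validity requires $\mathbb P[\hat\alpha_n=\alpha]\to1$. This is also sufficient, because imputing by $\alpha$ is lossless.

The empirical mean has no atom once a value has been observed. Hence *some universally consistent learner is inconsistent after empirical mean imputation*, even when values are missing completely at random (MCAR).

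This does not contradict Josse et al., whose constant is fixed. The offending learner is artificial, but it shows that universal consistency alone cannot justify mean imputation.

### 3.4 A small perturbation restores consistency

Let $(\Phi_\theta)_{\theta\in\mathbb R^{d'}}$ be a jointly measurable family of imputation functions, such as constants, linear regressions or a neural network of fixed architecture. For $\omega=(\theta,b)$, write $\Phi_\omega(\tilde x)=\Phi_\theta(\tilde x)+b\odot m$.

**Corollary 2.** *Let $\hat\theta_n$ be any function of $\mathcal D_n$ that is bounded in probability. Let $U$ be independent of the data, with a fixed density on $\mathbb R^{d'+d}$. Imputing the training and test sets by $\Phi_{(\hat\theta_n,0)+U}$ is valid for every $P$.*

Both corollaries are proved in Appendix A.4. The estimate $\hat\theta_n$ may use the labels and need not converge. The noise is drawn once for the whole table. Its scale can be arbitrarily small but, by Example 1, cannot in general tend to zero with $n$. Adding noise to limit dependence on a sample is an idea from adaptive data analysis (Dwork et al., 2015).

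**Unbounded responses and rates.** The proof of Corollary 2 transfers every convergence in probability that holds for almost all fixed $\omega$. Thus, if only $\mathbb E[Y^2]<\infty$ and the learner is universally consistent for such responses, the excess risk still tends to zero in probability. Bounds of the form $O_{\mathbb P}(\tau_n)$ transfer in the same way.

## 4 Finite-sample cost of imputation

We now leave the imputation unperturbed and choose the learner. A *learned imputation function* $\hat\Phi$ depends on $\mathcal D_n$, labels included, and on independent randomness. It is applied to both training and test inputs.

### 4.1 A margin makes learned imputation consistent

For $g:\mathbb R^d\to[0,1]$ and $s>0$, define
$$\ell_s(g;z,y)=\sup_{\|z'-z\|<s}(g(z')-y)^2,\qquad 
\mathcal E_s(g,\Phi)=\int\big[\ell_s(g;\Phi(\tilde x),y)-(f^\star(\tilde x)-y)^2\big]dP .$$
The loss $\ell_s$ is lower semicontinuous in $(z,y)$, hence measurable.

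Let $\mathcal G$ be a countable dictionary of such functions, with weights satisfying $\sum_ge^{-w(g)}\le1$. The *margin learner* with parameter $\delta$ predicts $\hat g(Z_0)$, where
$$\hat g\in\operatorname*{argmin}_{g\in\mathcal G}\ \frac1n\sum_{i=1}^n\ell_{2\delta}(g;Z_i,Y_i)+\frac{8w(g)}n .$$
The minimum is attained, since only finitely many weights lie below any level. This learner combines the worst-case loss of adversarial training (Madry et al., 2018) with the complexity penalty of Barron (1991).

For a class $\mathcal I$ of imputation functions, a *$\delta$-net* is a subset of $\mathcal I$ that contains, for each $\Phi\in\mathcal I$, some $\Psi$ with $\|\Phi(\tilde x)-\Psi(\tilde x)\|<\delta$ throughout the domain of $\widetilde X$. Let $N(\mathcal I,\delta)$ be the smallest size of a $\delta$-net.

**Proposition 2.** *For every $P$ and every learned $\hat\Phi$ with values in $\mathcal I$, the margin learner satisfies*
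$$\mathcal R_n\le\mathbb E\inf_{g\in\mathcal G}\Big\{3\,\mathcal E_{4\delta}(g,\hat\Phi)+\frac{32\,w(g)}n\Big\}+\frac{32\log N(\mathcal I,\delta)}n .$$

Fix a sequence $(g_k)_{k\ge1}$ that is uniformly dense among compactly supported Lipschitz functions from $\mathbb R^d$ to $[0,1]$. From now on, the dictionary may depend on $n$ but always contains each $g_k$, with weight $(k+1)\log2$.

**Corollary 3.** *If $\delta_n\to0$, the margin learner is universally consistent. Suppose moreover that $\hat\Phi_n\in\mathcal I_n$ with probability tending to one, where $\log N(\mathcal I_n,\delta_n)=o(n)$, and that $\hat\Phi_n(\widetilde X_0)\to\Phi(\widetilde X_0)$ in probability for a lossless $\Phi$. Then $\mathcal R_n\to0$.*

The proofs are in Appendix B.1. Corollary 3 covers empirical mean imputation whenever the observed values of each variable are integrable and have no atom: take $\delta_n=1/n$ and let $\mathcal I_n$ be the constants in $[-n,n]^d$.

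### 4.2 Mean imputation is minimax optimal, conditional imputation need not be

Fix $d\ge2$, $\beta,\gamma\ge1$, $L\ge2$, and a set $\mathcal M$ of patterns containing $(0,\dots,0)$ and $(1,0,\dots,0)$.

Let $\mathcal H(s)$ be the Hölder ball of functions from a unit cube to $[0,1]$. Their partial derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. For $s\ge1$, these functions are $dL$-Lipschitz.

**Assumption 1 (Regression model).** *The mask belongs to $\mathcal M$ and observed entries lie in $[0,1]$. For each $m\in\mathcal M$, the measure $\mathbb P[\widetilde X_{obs(m)}\in\cdot\,,M=m]$ has a density bounded by $L$, and the restriction $f^\star_m$ of $f^\star$ to pattern $m$ belongs to $\mathcal H(\beta)$.*

This assumes neither MAR nor any lower bound on densities or pattern probabilities. Next, let
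$$\Delta_m^\Phi(z)=\|z-\Phi(z^m)\|,$$
which measures how far $z$ is from being an imputed vector of pattern $m$.

**Assumption 2 (Imputation function).** *For each $m\in\mathcal M$, every imputed coordinate belongs to $\mathcal H(\gamma)$ as a function of the observed ones. For distinct $m,m'\in\mathcal M$ with $|m'|\ge|m|$, and all $t>0$,*
$$\mathrm{Leb}\big\{x_{obs(m)}\in[0,1]^{obs(m)}:\ \Delta^\Phi_{m'}(\Phi(x^m))\le t\big\}\le Lt.\tag{1}$$

We write $\mathcal I(\gamma)$ for the class of such functions. Condition (1) prevents two patterns from being imputed onto the same surface. It is a quantitative counterpart of the transversality used by Le Morvan et al. (2021).

To check (1), pick $j\in mis(m')\cap obs(m)$ and vary $x_j$ alone. If $mis(m)\subset mis(m')$, the value that pattern $m'$ imputes at coordinate $j$ does not move, so the set in (1) has measure at most $2t$. In general, if the imputed values of the two patterns are $\kappa$- and $\kappa'$-Lipschitz, this value is $\kappa\kappa'$-Lipschitz in $x_j$. Then (1) holds as soon as $\kappa\kappa'\le1-2/L$. In particular, (1) is automatic for monotone patterns, and for constants under arbitrary patterns.

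**Theorem 2.** *Let*
$$\tau_n=n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{\gamma}{\gamma+d-1}} .$$
*There are constants $c_0,C_0>0$, depending only on $(d,\beta,\gamma,L)$, such that the following hold.*

*(i) There is a universally consistent learner with $\mathcal R_n\le C_0\tau_n$ for every $n$, every $P$ satisfying Assumption 1, and every learned imputation function with values in $\mathcal I(\gamma)$.*

*(ii) For every learner and every $n$, there are a law $P$ satisfying Assumption 1 and a fixed $\Phi\in\mathcal I(\gamma)$ such that $\mathcal R_n\ge c_0\tau_n$. They can be chosen so that only $X_1$ may be missing, the mechanism is MCAR, and $\Phi$ imputes exactly $\mathbb E[X_1\mid X_2,\dots,X_d]$.*

The proof is in Appendices B.2 and B.3.

**Mean imputation.** Constants in $[0,1]^d$ belong to $\mathcal I(\gamma)$ for every $\gamma$. Taking $\gamma$ large, empirical mean imputation attains the rate $n^{-2\beta/(2\beta+d)}$. No method does better, since this is already the minimax rate for complete data (Stone, 1982).

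**Adding the mask.** A learner that is given the mask can undo any imputation and use constants instead. The mask therefore improves the minimax rate if and only if
$$\gamma<2\beta(d-1)/d .$$
When imputation and regression are equally smooth, this happens in every dimension $d\ge3$. In that regime, exact conditional imputation without the mask is polynomially slower than mean imputation in the worst case, whatever the learner.

**Link with boundary estimation.** The exponent $\gamma/(\gamma+d-1)$ and the bump construction behind it come from boundary estimation (Korostelev and Tsybakov, 1993). The same two exponents appear for piecewise smooth regression in Imaizumi and Fukumizu (2019), where the function jumps across a fixed surface of probability zero. Here the surfaces carry data and may be chosen after seeing the labels, which is why we use a margin.

## 5 Discussion and conclusion

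We have extended the consistency of imputation followed by learning to imputations fitted on the training set. The results suggest the following guidelines.

- Universal consistency of the learner does not by itself justify a fitted imputation. It does so exactly under contiguity (Theorem 1).
- For a parametric imputation model, one small random perturbation gives a guarantee for all universally consistent learners and all distributions (Corollary 2).
- With a suitable learner, mean imputation needs neither sample splitting nor the mask to be minimax optimal (Theorem 2).
- A rough imputation should be accompanied by the mask, even if it is exact and the data are MCAR (Theorem 2).

Theorem 2 has limits. Its learner is tuned to $(\beta,\gamma)$ and is not computationally practical. Its constants grow at least exponentially with $d$, and its least favourable distributions have a missing rate that decreases with $n$. Whether random forests or boosting attain the same rate remains open.

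## References

- Ayme, A., Boyer, C., Dieuleveut, A., Scornet, E. (2022). Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.
- Barron, A. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*. Kluwer.
- Bartle, R., Dunford, N., Schwartz, J. (1955). Weak compactness and vector measures. *Canad. J. Math.* 7.
- Bertsimas, D., Delarue, A., Pauphilet, J. (2024). Simple imputation rules for prediction with missing data. arXiv:2104.03158.
- Catoire, P., Genuer, R., Proust-Lima, C. (2026). Prediction with missing data: target probabilities and missingness mechanisms. arXiv:2603.17599.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Imaizumi, M., Fukumizu, K. (2019). Deep neural networks learn non-smooth functions effectively. *AISTATS*.
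- Josse, J., Chen, J. M., Prost, N., Varoquaux, G., Scornet, E. (2019, revised 2024). On the consistency of supervised learning with missing values. arXiv:1902.06931.
- Kolmogorov, A., Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Korostelev, A., Tsybakov, A. (1993). *Minimax Theory of Image Reconstruction*. Springer.
- Le Cam, L. (1960). Locally asymptotically normal families of distributions. *Univ. California Publ. Statist.* 3.
- Le Morvan, M., Josse, J., Scornet, E., Varoquaux, G. (2021). What's a good imputation to predict with missing values? *NeurIPS*.
- Ma, T., Wang, T., Samworth, R. (2025). Deep learning with missing data. arXiv:2504.15388.
- Madry, A., Makelov, A., Schmidt, L., Tsipras, D., Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
- Sell, T., Berrett, T., Cannings, T. (2024). Nonparametric classification with missing data. *Ann. Statist.* 52.
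- Stone, C. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

## A Proofs of Section 3

### A.1 Proof of Proposition 1

Say that $z$ *fits* $m$ if $\Phi_b(z^m)=z$. The vector $Z=\Phi_b(\widetilde X)$ fits $M$, because $Z^M=\widetilde X$.

Fix $\tilde x$ with mask $m$, and a pattern $m'$ such that $m'_j=1$ and $m_j=0$ for some $j$. The vector $z=\Phi_b(\tilde x)$ does not depend on $b_j$, and it fits $m'$ only if
$$b_j=z_j-\Phi(z^{m'})_j .$$
Given the other coordinates of $b$, this leaves one value of $b_j$. So $z$ fits $m'$ only for a null set of $b$.

By Fubini's theorem, for almost every $b$, almost surely every pattern fitted by $Z$ is coordinatewise at most $M$. Then $M$ is the coordinatewise maximum of the patterns fitted by $Z$, and $\widetilde X=Z^M$ is a Borel function of $Z$. ∎

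### A.2 A criterion for contiguity

Call a sequence $(B_n)$ of sets of tables *negligible* if $\mu^{[n]}(B_n)\to0$ for every $\mu$. A sequence defined along a subsequence is completed with empty sets. For a measure $\pi$ on laws, write $\pi^{[n]}=\int\mu^{[n]}\pi(d\mu)$.

**Lemma 1.** *Let $q_n$ be laws on tables such that $q_n(B_n)\to0$ for every negligible $(B_n)$. Then $q_n\lhd\pi^{[n]}$ for some probability measure $\pi$.*

The proof is a gliding-hump argument, in the spirit of the classical construction of a dominating measure for a weakly compact family (Bartle et al., 1955).

*Proof.* The statement is invariant under Borel isomorphisms of the input space, so we replace $\mathbb R^d$ by $[0,1]$. The set $\mathcal P$ of laws on $[0,1]^2$ is weakly compact. We metrize it by
$$\rho(\mu,\nu)=\sum_{i\ge1}2^{-i}\Big|\int\varphi_i\,d\mu-\int\varphi_i\,d\nu\Big|,$$
where $(\varphi_i)$ is dense among continuous functions from $[0,1]^2$ to $[0,1]$. Let $\hat\mu$ be the empirical measure of the training pairs of a table. Under $\mu^{[n]}$ we have $\mathbb E\rho(\hat\mu,\mu)\le n^{-1/2}$, hence
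$$\mu^{[n]}\big(\rho(\hat\mu,\mu)\ge t\big)\le\frac1{t\sqrt n}\qquad\text{for all }\mu\text{ and }t>0.\tag{2}$$
Let $\lambda_n$ be the law of $\hat\mu$ under $q_n$, and $\mathcal C$ the set of weak limit points of $(\lambda_n)$. This is a nonempty subset of a compact metrizable space. Choose a dense sequence $(\nu_i)_{i\ge1}$ in $\mathcal C$, and set $\pi=\sum_i2^{-i}\nu_i$.

**First step: if $\lambda_n\to\lambda$ and $\lambda^{[n]}(B_n)\to0$ along a subsequence, then $q_n(B_n)\to0$ along it.**

Otherwise, pass to a further subsequence on which $q_n(B_n)>2\varepsilon$. By inner regularity, we may take the $B_n$ compact.

We build increasing indices $n_k$ in this subsequence and closed sets $\emptyset=G_0\subset G_1\subset\cdots\subset\mathcal P$ with $\lambda(G_k)<\varepsilon$. Given $G_{k-1}$, choose $n_k$ so large that
$$\lambda_{n_k}(G_{k-1})<\varepsilon\qquad\text{and}\qquad\lambda(G_{k-1})+k\,\lambda^{[n_k]}(B_{n_k})<\varepsilon .$$
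The first inequality is achievable by the portmanteau theorem. The set
$$F_k=\{\mu:\mu^{[n_k]}(B_{n_k})\ge1/k\}$$
is closed, since $\mu\mapsto\mu^{[n]}(B)$ is upper semicontinuous for compact $B$. Markov's inequality gives $\lambda(G_{k-1}\cup F_k)<\varepsilon$. Let $G_k$ be a closed neighbourhood of this closed set, small enough that $\lambda(G_k)<\varepsilon$.

Put $B'_{n_k}=B_{n_k}\cap\{\hat\mu\notin G_{k-1}\}$, so that $q_{n_k}(B'_{n_k})>\varepsilon$. If $\mu$ lies in no $F_k$, then $\mu^{[n_k]}(B'_{n_k})<1/k$. If $\mu\in F_l$, then for $k>l$ we have $\mu^{[n_k]}(B'_{n_k})\le\mu^{[n_k]}(\hat\mu\notin G_l)$. This tends to zero by (2), because $G_l$ is a neighbourhood of $\mu$. Thus $(B'_{n_k})$ is negligible, a contradiction.

**Second step: every $\lambda\in\mathcal C$ is absolutely continuous with respect to $\pi$.**

Otherwise, there is a compact $F\subset\mathcal P$ with $\pi(F)=0$ and $\lambda(F)>\varepsilon>0$. Set $t_1=1$. Given $t_k$, the open set $\{\rho(\cdot,F)<t_k\}$ has mass greater than $\varepsilon$ under $\lambda$, hence under some $\nu_i$ by the portmanteau theorem. Since $\nu_i(F)=0$, there is $t_{k+1}\in(0,t_k/2)$ such that the open set
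$$O_k=\{\mu:t_{k+1}<\rho(\mu,F)<t_k\}$$
satisfies $\nu_i(O_k)>\varepsilon$. As $\nu_i$ is a limit point of $(\lambda_n)$, we can choose $n_k>n_{k-1}$ with $\lambda_{n_k}(O_k)>\varepsilon$ and $n_k\ge(k/t_{k+1})^2$.

Let $B_{n_k}=\{\hat\mu\in O_k\}$, so that $q_{n_k}(B_{n_k})>\varepsilon$. If $\mu\in F$, this event forces $\rho(\hat\mu,\mu)>t_{k+1}$, so its $\mu^{[n_k]}$-probability is at most $1/k$ by (2). If $\mu\notin F$, it forces $\rho(\hat\mu,\mu)\ge\rho(\mu,F)/2$ for large $k$, and its probability again tends to zero. Thus $(B_{n_k})$ is negligible, a contradiction.

**Third step: conclusion.**

Suppose that $\pi^{[n]}(B_n)\to0$. The bounded functions $\mu\mapsto\mu^{[n]}(B_n)$ tend to zero in $\pi$-probability. By the second step, they do so in $\lambda$-probability for each $\lambda\in\mathcal C$, so $\lambda^{[n]}(B_n)\to0$. Every subsequence has a further subsequence along which $\lambda_n$ converges, and along it $q_n(B_n)\to0$ by the first step. Hence $q_n(B_n)\to0$. ∎

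### A.3 Proof of Theorem 1

For any $\pi$ and any universally consistent learner, dominated convergence gives
$$A_n(T)-V\to0\quad\text{in }\Pi_n^\pi\text{-probability}.\tag{3}$$

**(b) implies (a).** By contiguity, (3) also holds in $Q_n$-probability. Since $|A_n(T)-V|\le1$, it follows that $\mathcal R_n\to0$.

**(a) implies (b).** Fix a universally consistent learner $A$, and let $q_n$ be the law of $T_n$. Given a negligible $(B_n)$, define $A'_n=A_n$ outside $B_n$. On $B_n$, let $A'_n=A_n+1/2$ if $A_n\le1/2$, and $A'_n=A_n-1/2$ otherwise.

The learner $A'$ is universally consistent. By (a), both $A_n-V$ and $A'_n-V$ tend to zero in $Q_n$-probability, so $q_n(B_n)\to0$. Lemma 1 then provides $\pi$ with $q_n\lhd\pi^{[n]}$. Write $\Pi_n=\Pi_n^\pi$.

It remains to include the coordinate $V$. Under $Q_n$, it belongs to the finite set $\mathcal V(Z_0)$, where
$$\mathcal V(z)=\{f^\star(z^m):m\in\{0,1\}^d\}.$$
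Let $W_n(T)$ be the point of $\mathcal V(z_0)$ nearest to $A_n(T)$, the smallest in case of ties. Choose $\eta_n\to0$ with $Q_n(|A_n-V|>\eta_n)\to0$, and let $E_n$ be the set of tables on which $|A_n-W_n|\le\eta_n$. We claim that
$$Q_n(T\in E_n,\ V=W_n)\to1\qquad\text{and}\qquad\Pi_n(T\in E_n,\ V\ne W_n)\to0.\tag{4}$$

For the first limit, consider the tables for which two distinct points of $\mathcal V(z_0)$ are within $2\eta_n$ of each other. They form a negligible sequence by dominated convergence, so their $q_n$-probability vanishes. For all other tables, $V\in\mathcal V(Z_0)$ and $|A_n-V|\le\eta_n$ force $W_n=V$.

For the second limit, note that on the event considered, the distance from $V$ to $\mathcal V(Z_0)\setminus\{V\}$ is at most $|V-A_n|+\eta_n$. This distance is strictly positive, and its law under $\Pi_n$ does not depend on $n$. The limit follows from (3).

Now let $\Pi_n(C_n)\to0$, and set $B_n=\{T\in E_n:(T,W_n(T))\in C_n\}$. By (4),
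$$\pi^{[n]}(B_n)\le\Pi_n(C_n)+o(1)\to0 .$$
Hence $q_n(B_n)\to0$. By (4) again, $Q_n(C_n)\le q_n(B_n)+o(1)\to0$. ∎

### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* Choose $\eta_n\downarrow0$ with $\mathbb P[\|Z_0-\Phi(\widetilde X_0)\|>\eta_n]\to0$. The sets
$$B_n=\{z:\ 0<\|z-\Phi(z^m)\|\le\eta_n\text{ for some }m\}$$
decrease to the empty set, so $\Pi_n^\pi(Z_0\in B_n)\to0$ for every $\pi$. By Theorem 1, $\mathbb P[Z_0\in B_n]\to0$. Since $\widetilde X_0=Z_0^m$ when $m$ is the mask of $\widetilde X_0$, the result follows. ∎

*Corollary 2.* Let $\omega_n=(\hat\theta_n,0)+U$. Let $p_U$ be the density of $U$, and let $\nu$ be the standard Gaussian law on $\mathbb R^{d'+d}$, with density $p_\nu$. Write $\mathbb P_n$ for the law of $(\omega_n,\mathcal D_n,\widetilde X_0)$. Write $\mathbb P'_n$ for its law when $\omega_n$ is replaced by an independent draw from $\nu$.

The density of $\mathbb P_n$ with respect to $\mathbb P_n'$ is
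$$R_n=p_U\big(\omega-(\hat\theta_n,0)\big)/p_\nu(\omega).$$
Under $\mathbb P_n$ it equals $p_U(U)/p_\nu(\omega_n)$, which is bounded in probability. For every event $C$ and every $K>0$,
$$\mathbb P_n(C)\le\mathbb P_n(R_n>K)+K\,\mathbb P'_n(C).$$
Therefore $\mathbb P_n\lhd\mathbb P'_n$.

The Fubini argument of Appendix A.1, applied jointly in $(\theta,b)$, shows that $\Phi_\omega$ is lossless for almost every $\omega$. For such $\omega$, the law $\mu_\omega$ of $(\Phi_\omega(\widetilde X),Y)$ satisfies $r_{\mu_\omega}(\Phi_\omega(\widetilde X))=f^\star(\widetilde X)$ almost surely.

The pair $(T_n,f^\star(\widetilde X_0))$ is a function of $(\omega,\mathcal D_n,\widetilde X_0)$. Its law is $Q_n$ under $\mathbb P_n$. Under $\mathbb P'_n$ its law is $\Pi_n^\pi$, where $\pi$ is the image of $\nu$ under $\omega\mapsto\mu_\omega$. Thus $Q_n\lhd\Pi_n^\pi$, and Theorem 1 applies. ∎

## B Proofs of Section 4

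### B.1 Proofs of Proposition 2 and Corollary 3

*Proposition 2.* Fix $g$, $\Psi$ and $s$, and let
$$\xi=\ell_s(g;\Psi(\widetilde X),Y)-(f^\star(\widetilde X)-Y)^2\in[-1,1].$$
Let $g^+$ and $g^-$ be the supremum and infimum of $g$ on the open ball of radius $s$ around $\Psi(\widetilde X)$. Put $D=\max_\pm|g^\pm-f^\star|$. Then
$$\xi=\max_\pm\,(g^\pm-f^\star)(g^\pm+f^\star-2Y).$$
This gives $|\xi|\le2D$. The expectation of a maximum is at least the maximum of the expectations, so also $\mathbb E[\xi\mid\widetilde X]\ge D^2$. Hence $\mathbb E\xi^2\le4\,\mathbb E\xi$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb Ee^{-\xi/8}\le e^{-\mathbb E\xi/16},\qquad\mathbb Ee^{\xi/8}\le e^{3\mathbb E\xi/16}.\tag{5}$$

Let $\hat{\mathcal E}_s$ be the empirical version of $\mathcal E_s$ on $\mathcal D_n$, and let $\mathcal N$ be a $\delta$-net of size $N=N(\mathcal I,\delta)$. With suprema over $g\in\mathcal G$ and $\Psi\in\mathcal N$, define
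$$S_1=\sup\Big\{\tfrac12\mathcal E_\delta(g,\Psi)-\hat{\mathcal E}_\delta(g,\Psi)-\tfrac{8w(g)}n\Big\},\qquad S_2=\sup\Big\{\hat{\mathcal E}_{3\delta}(g,\Psi)-\tfrac32\mathcal E_{3\delta}(g,\Psi)-\tfrac{8w(g)}n\Big\}.$$
By (5) and independence, $\mathbb Ee^{nS_i/8}\le N\sum_ge^{-w(g)}\le N$. Jensen's inequality gives $\mathbb ES_i\le8(\log N)/n$.

For each outcome, pick $\Psi\in\mathcal N$ within $\delta$ of $\hat\Phi$. A ball of radius $s$ around one of $\Psi(\tilde x)$ and $\hat\Phi(\tilde x)$ lies in the ball of radius $s+\delta$ around the other. For every $g\in\mathcal G$, we obtain
$$\begin{aligned}
\tfrac12\mathcal E(\hat g\circ\hat\Phi)\le\tfrac12\mathcal E_\delta(\hat g,\Psi)
&\le\hat{\mathcal E}_{\delta}(\hat g,\Psi)+8w(\hat g)/n+S_1\\
&\le\hat{\mathcal E}_{2\delta}(\hat g,\hat\Phi)+8w(\hat g)/n+S_1\\
&\le\hat{\mathcal E}_{2\delta}(g,\hat\Phi)+8w(g)/n+S_1\\
&\le\hat{\mathcal E}_{3\delta}(g,\Psi)+8w(g)/n+S_1\\
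&\le\tfrac32\mathcal E_{4\delta}(g,\hat\Phi)+16w(g)/n+S_1+S_2 .
\end{aligned}$$
The third line uses the definition of $\hat g$. Taking the infimum over $g$, then expectations, proves the claim. ∎

*Corollary 3.* When $\hat\Phi_n\notin\mathcal I_n$, replace it by a fixed member of $\mathcal I_n$. This changes $\mathcal R_n$ by $o(1)$. For each $k$,
$$\mathcal E_{4\delta_n}(g_k,\hat\Phi_n)\le\mathcal E(g_k\circ\hat\Phi_n)+8\delta_n\mathrm{Lip}(g_k),$$
and the expectation of the right side tends to $\mathcal E(g_k\circ\Phi)$. Proposition 2 gives $\limsup\mathcal R_n\le3\inf_k\mathcal E(g_k\circ\Phi)$.

This infimum is zero. Indeed $f^\star=r\circ\Phi$ almost surely for some $[0,1]$-valued $r$, and the $g_k$ approximate $r$ in $L^2$ of any probability measure. Universal consistency is the special case with no missing values and $N=1$. ∎

### B.2 Proof of Theorem 2, upper bound

Below, $C$ denotes constants depending only on $(d,\beta,\gamma,L)$. We use the entropy bound of Kolmogorov and Tikhomirov (1959): for $k\ge1$ and $\varepsilon\le1$, the ball $\mathcal H(s)$ on a cube of dimension at most $k$ has a uniform $\varepsilon$-net of log-size at most $C\varepsilon^{-k/s}$. After shrinking $\varepsilon$ by a constant factor, a net for any subset can be taken inside that subset.

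Set $\delta=n^{-\gamma/(\gamma+d-1)}$ and $\eta=n^{-\beta/(2\beta+d)}$. Imputed coordinates depend on at most $d-1$ variables, so $\mathcal I(\gamma)$ has a $\delta$-net $\mathcal N$ with
$$\log|\mathcal N|\le C\delta^{-(d-1)/\gamma}=Cn\delta .$$
For each $m\in\mathcal M$, take an $\eta$-net $\mathcal F_m\subset\mathcal H(\beta)$ on $[0,1]^{obs(m)}$, with $\log|\mathcal F_m|\le C\eta^{-d/\beta}=Cn\eta^2$.

**The dictionary.** For $\Psi\in\mathcal N$, each $\Delta_m^\Psi$ is $K$-Lipschitz on $[0,1]^d$, where $K=1+dL$. For $z\in\mathbb R^d$, let $\bar z$ be its coordinatewise projection onto $[0,1]^d$.

Among the patterns $m\in\mathcal M$ with $\Delta_m^\Psi(\bar z)\le5K\delta$, let $m_\Psi(z)$ be one of largest size, with ties broken in a fixed order. The complete pattern always qualifies. For $f=(f_m)\in\prod_m\mathcal F_m$, define
$$g_{\Psi,f}(z)=f_m(\bar z_{obs(m)})\qquad\text{with }m=m_\Psi(z).$$
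These functions form a finite family $\mathcal G_n$. We give each of them the weight $\log(2|\mathcal G_n|)\le Cn(\delta+\eta^2)$, and add the sequence $(g_k)$. Then $\sum_g e^{-w(g)}\le1$. The resulting margin learner is universally consistent by Corollary 3.

**The approximation error.** Given $\hat\Phi$, pick $\Psi\in\mathcal N$ within $\delta$ of it. Pick $f_m\in\mathcal F_m$ within $\eta$ of $f_m^\star$, and let $g=g_{\Psi,f}$.

Call an input $\tilde x$ with mask $m$ *good* if $\Delta^\Psi_{m'}(\Psi(\tilde x))>10K\delta$ for all $m'\in\mathcal M\setminus\{m\}$ with $|m'|\ge|m|$. By (1) and the density bound, $\widetilde X$ fails to be good with probability at most $10K|\mathcal M|^2L^2\delta$.

Let $\tilde x$ be good and $\|z-\Psi(\tilde x)\|<5\delta$. Then $\|\bar z-\Psi(\tilde x)\|<5\delta$ as well. Since $\Delta_m^\Psi(\Psi(\tilde x))=0$, we get $\Delta_m^\Psi(\bar z)\le5K\delta$, while $\Delta^\Psi_{m'}(\bar z)>5K\delta$ for every competing $m'$. Hence $m_\Psi(z)=m$, and $|g(z)-f_m(\tilde x_{obs(m)})|\le5dL\delta$. It follows that
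$$\ell_{5\delta}(g;\Psi(\tilde x),y)\le(f_m(\tilde x_{obs(m)})-y)^2+10dL\delta .$$
Conditioning on $\widetilde X$, and bounding the loss by one at inputs that are not good, we obtain
$$\mathcal E_{4\delta}(g,\hat\Phi)\le\mathcal E_{5\delta}(g,\Psi)\le\eta^2+C\delta .$$
Proposition 2 now gives $\mathcal R_n\le C(\eta^2+\delta)=C\tau_n$. ∎

### B.3 Proof of Theorem 2, lower bound

It suffices to bound $\mathcal R_n$ from below by each term of $\tau_n$ separately. Let $\hat g:\mathbb R^d\to[0,1]$ be the function that the learner computes from the imputed training set. With $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, we use the standard inequality (Tsybakov, 2009, Section 2.4)
$$\mathrm{TV}(\mu^{\otimes n},\nu^{\otimes n})\le\sqrt{nH^2(\mu,\nu)}.\tag{6}$$

Both constructions divide a unit cube into cells of side $h$. Fix a smooth $[0,1]$-valued bump, supported inside the unit cube and equal to one on its central cube of side $1/2$. Let $\chi_k$ be its rescaled copy in cell $k$, which equals one on the central cube $I_k$ of side $h/2$. Derivatives of order $i$ of $\chi_k$ are $O(h^{-i})$, and the supports are disjoint. So, for a small enough constant $c>0$,
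$$\tfrac12+c\,h^s\sum_ku_k\chi_k\in\mathcal H(s)\qquad\text{for all }u_k\in[0,1].$$

**First term.** This is Assouad's classical argument. Let $X$ be uniform on $[0,1]^d$ and never missing, and let $\Phi$ impute $1/2$. Take $1/h=\lceil n^{1/(2\beta+d)}\rceil$. Let $Y$ be Bernoulli with mean $\frac12+ch^\beta\sum_ku_k\chi_k(X)$, where $u_k\in\{0,1\}$ and $c\le1/4$.

Changing one $u_k$ changes the law of a row by $H^2\le4c^2h^{2\beta+d}\le1/(4n)$. By (6), the two sample laws then have a common part of mass at least $1/2$. On $I_k$, the squared distances from any prediction to the two regression functions sum to at least $c^2h^{2\beta}/2$. Averaged over a uniform $u$, the risk is therefore at least
$$\tfrac18c^2h^{2\beta}\sum_k|I_k|=2^{-d-3}c^2h^{2\beta},$$
which is of order $n^{-2\beta/(2\beta+d)}$.

**Second term: the distributions.** Write $x=(x_1,x')$, and divide $[0,1]^{d-1}$ into cells with $1/h=\lceil n^{1/(\gamma+d-1)}\rceil$. Take $c$ small enough that also $\sqrt{3c}\le2^{-11}$. For $u_k\in[0,1]$, set
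$$p=ch^\gamma\le\tfrac1{12},\qquad\varphi_u=p\sum_ku_k\chi_k .$$
Under $P_u$, the vector $X'$ is uniform, and $X_1$ has conditional density
$$v_u(t\mid x')=1+12\,\varphi_u(x')\,(t-\tfrac12)\in[\tfrac12,\tfrac32],\qquad t\in[0,1].$$
The response is $Y=(X_1-\frac12)^2$. The variable $X_1$ is missing with probability $p$, independently of $X$. Direct integration gives
$$f^\star(x)=(x_1-\tfrac12)^2,\qquad f^\star(\mathtt{NA},x')=\tfrac1{12},\qquad\mathbb E[X_1\mid X']=\tfrac12+\varphi_u(X').$$
So Assumption 1 holds.

Let $\Phi_u$ impute this conditional mean for the pattern $(1,0,\dots,0)$, and $1/2$ for all other patterns. In any pair of distinct patterns, one has constant imputed values or none. The criterion following Assumption 2 then gives $\Phi_u\in\mathcal I(\gamma)$.

**Second term: reduction to one cell.** For $a\in[0,1]$, define
$$\Gamma_k(g,a)=\frac12\int_{I_k}\Big[\int_0^p\big(g(\tfrac12+s,x')-s^2\big)^2ds+p\big(g(\tfrac12+pa,x')-\tfrac1{12}\big)^2\Big]dx'\ \in\big[0,\,p|I_k|\big].$$
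The two terms account for complete and incomplete test points. Since $(1-p)v_u(t\mid x')\ge1/2$ for $t\ge1/2$, we have under $P_u$
$$\mathcal E(g\circ\Phi_u)\ge\sum_k\Gamma_k(g,u_k).$$
Integrate over $a$ and substitute $s=pa$ in the second term. As $1/12-s^2\ge1/16$ for $s\le p$, every $g$ satisfies
$$\int_0^1\Gamma_k(g,a)\,da=\frac12\int_{I_k}\int_0^p\Big[(g-s^2)^2+(g-\tfrac1{12})^2\Big]ds\,dx'\ge2^{-10}p|I_k|,\tag{7}$$
where $g$ is evaluated at $(\frac12+s,x')$.

**Second term: the sample reveals little about $u_k$.** Let $u^{(k)}$ be $u$ with its $k$th coordinate set to zero. Compare the laws of one row $(M,Z,Y)$ under $(P_u,\Phi_u)$ and under $(P_{u^{(k)}},\Phi_{u^{(k)}})$. They agree when $X'$ is outside cell $k$.

Incomplete rows in cell $k$ have mass $ph^{d-1}$ under each law, so they contribute at most $2ph^{d-1}$ to $H^2$. Complete rows in cell $k$ contribute at most
$$\int_{\text{cell }k}\int_0^1(v_u-1)^2\,dt\,dx'\le12p^2h^{d-1}\le ph^{d-1}.$$
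Thus $H^2\le3ph^{d-1}\le3c/n$. By (6), the laws of the two imputed training sets are within $2^{-11}$ in total variation. Therefore
$$\mathbb E_u\Gamma_k(\hat g,u_k)\ge\mathbb E_{u^{(k)}}\Gamma_k(\hat g,u_k)-2^{-11}p|I_k| .$$

Finally, draw the $u_k$ independently and uniformly from $[0,1]$. The law of $\hat g$ under $u^{(k)}$ does not depend on $u_k$, so (7) bounds the average of the right side from below by $2^{-11}p|I_k|$. Summing over $k$, some $u$ satisfies
$$\mathcal R_n\ge2^{-d-10}p\ge2^{-d-10-\gamma}\,c\;n^{-\gamma/(\gamma+d-1)}.\qquad∎$$
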